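# A Short Proof of the Consistency of the PLS Estimator of the Stability Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a direct proof that the Partial Least Squares (PLS) estimator of the stability space of a cointegrated vector autoregression has error $O_p(T^{-1})$, as stated by Vásquez Martínez et al. (2025). We bound the error by a deterministic inequality that involves only the undeflated data. The rate follows by inserting the classical orders of the sample moments. No comparison with principal components is needed, and the innovations need only two moments. We also treat scaled samples and the selection of components by a stationarity test.

## 1. Introduction

Economic and environmental series often wander without returning to a fixed level, while certain linear combinations of them remain stable. Engle and Granger (1987) formalised this behaviour as cointegration. Given a sample $\{X_n, n=1,\dots,T\}$ in $\mathbb R^m$, the task is to estimate the space formed by these combinations.

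Johansen (1991) does so by maximum likelihood. Among non-parametric alternatives, Harris (1997) uses Principal Component Analysis (PCA) and obtains an error of order $T^{-1}$. Chen and Hurvich (2006) and Zhang et al. (2019) work with the eigenvectors of other moment matrices. Each of these three estimators comes from a single symmetric matrix. Muriel et al. (2012) instead apply PLS to the pairs $(X_{n-1},X_n)$. Here the matrix is deflated after each component, so it depends on all the weights already computed. For a scalar response, the weights span a Krylov space, and error bounds can be based on that description (Castelli, 2026). In our problem the response is a vector.

The closest earlier work is Vásquez Martínez et al. (2025), whose Proposition 4.3 states that the PLS estimator also has error $O_p(T^{-1})$. Theirs is the only earlier argument for this result that we know. It expands the sample moments, matches each PLS weight inductively with a principal component, and then invokes Lemma 1 of Harris (1997). The matching has an $o_p(1)$ error. As written, the argument therefore ends with a bound of the form $O_p(T^{-1})+o_p(1)$, which does not give the rate.

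We remove both the matching and the appeal to Harris's lemma, and we obtain the full rate. The weights are orthonormal, so it suffices to show that the leading ones are nearly orthogonal to the cointegration space. Each of them is proportional to the covariance between the data and a regression residual. The same identity, applied to the earlier weights, bounds the coefficients of that regression, and this is all the control of deflation that we need.

Section 2 sets out the model. Section 3 describes the estimator and states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Cointegration notion and stability space

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $s_k(A)$ for the $k$-th largest singular value of $A$, and $P_A$ for the orthogonal projection onto $\operatorname{Col}A$. Limits are taken as $T\to\infty$ with $m$ fixed. Statements of stochastic order may disregard events whose probability tends to zero.

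The model is the $\mathsf{CI}(1,1)$ autoregression with strong white noise considered by Vásquez Martínez et al. (2025).

**Assumption 1.** We have $X_n=0$ for $n\le0$, and
$$
\Delta X_n=\alpha\beta'X_{n-1}+\sum_{j=1}^{p-1}\Gamma_j\Delta X_{n-j}+\epsilon_n\qquad\text{for }n\ge1,
$$
where:

1. The matrices $\alpha,\beta\in\mathbb R^{m\times r}$ have rank $r$, with $0<r<m$. We put $k:=m-r$.
2. The determinant of $(1-z)I_m-\alpha\beta'z-\sum_j\Gamma_j(1-z)z^j$ has exactly $k$ roots equal to $1$, and its other roots satisfy $|z|>1$.
3. The $\epsilon_n$ are independent and identically distributed, with mean zero and finite non-singular covariance $\Sigma$.
4. Every coordinate of $X$ is $\mathsf I(1)$, that is, no coordinate vector belongs to $\operatorname{Col}\beta$.

Let the columns of $\beta_\perp$ form a basis of $(\operatorname{Col}\beta)^\perp$. We use the Granger Representation Theorem in the following form (Johansen, 1995, Theorem 4.2; Lütkepohl, 2005, Proposition 6.1).

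**Theorem 2.1.** *Under Assumption 1, there are matrices $F,F_0,F_1,\dots$ with $\operatorname{Col}F=\operatorname{Col}\beta_\perp$ and $\sum_j\|F_j\|<\infty$ such that*
$$
X_n=F\sum_{j=1}^n\epsilon_j+\eta_n,\qquad \eta_n:=\sum_{j=1}^nF_{n-j}\epsilon_j. \tag{1}
$$

The stability space $\mathcal H^S$ consists of the vectors $v$ for which $v'X_n$ is stationary, apart from the transient due to the initial values. By (1), it equals $\operatorname{Col}\beta$.

## 3. Methodology

### 3.1. PLS

Let $x_n$ denote either the raw observation $X_n$ or the centred observation $X_n-T^{-1}\sum_{j=1}^TX_j$. All results hold for both choices. The predictor and response matrices are
$$
\mathbf X:=[x_1,\dots,x_{T-1}]',\qquad \mathbf Y:=[x_2,\dots,x_T]'. \tag{2}
$$

**Algorithm 1.** Set $\mathbf X^{(1)}=\mathbf X$ and $\mathbf Y^{(1)}=\mathbf Y$. For $i=1,\dots,m$:

*Step 1.* Put $\sigma_i:=\|(\mathbf X^{(i)})'\mathbf Y^{(i)}\|$, and choose any unit vectors $w_i,c_i$ with $(\mathbf X^{(i)})'\mathbf Y^{(i)}c_i=\sigma_iw_i$.

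*Step 2.* Form the score $t_i:=\mathbf X^{(i)}w_i$ and the projection $Q_i:=I-t_it_i'/(t_i't_i)$.

*Step 3.* Put $\mathbf X^{(i+1)}:=Q_i\mathbf X^{(i)}$ and $\mathbf Y^{(i+1)}:=Q_i\mathbf Y^{(i)}$.

Since $t_i'\mathbf Y^{(i)}c_i=\sigma_i$, Step 2 is well defined when $\sigma_i>0$. If $\sigma_i=0$, we stop and complete $w_1,\dots,w_{i-1}$ to an orthonormal basis in any way.

**Remark 1.** This is the algorithm of Vásquez Martínez et al. (2025). They take $w_i$ to be a leading eigenvector of $(\mathbf X^{(i)})'\mathbf Y^{(i)}(\mathbf Y^{(i)})'\mathbf X^{(i)}$, which is Step 1. They update the predictors to $\mathbf X^{(i)}\bigl(I_m-w_iw_i'S^{(i)}/(w_i'S^{(i)}w_i)\bigr)$, where $S^{(i)}=T^{-1}(\mathbf X^{(i)})'\mathbf X^{(i)}$. Multiplying out gives $Q_i\mathbf X^{(i)}$.

With $r$ known, we divide the weights into
$$
W:=[w_1,\dots,w_k],\qquad \hat\beta_{\rm PLS}:=[w_{k+1},\dots,w_m].
$$

### 3.2. Consistency

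The first lemma contains everything we need about the algorithm. It involves no probability.

**Lemma 3.1.** *Apply Algorithm 1 to any $\mathbf X,\mathbf Y\in\mathbb R^{N\times m}$ with $s:=s_k(\mathbf X'\mathbf Y)>0$. Then the weights are orthonormal, and for every orthogonal projection $P$ of rank $r=m-k$ in $\mathbb R^m$,*
$$
\|(I_m-P)\hat\beta_{\rm PLS}\|_F=\|PW\|_F\le \sqrt k\,\frac{\|P\mathbf X'\mathbf Y\|}{s}+k\,\frac{\|P\mathbf X'\mathbf X\|\,\|\mathbf Y\|^2}{s^2}. \tag{3}
$$

The orders of the quantities in (3) are classical; see Phillips and Durlauf (1986) and Theorem B.13 of Johansen (1995), on which the earlier argument also relies. We record them here and include a proof for completeness.

**Lemma 3.2.** *Under Assumption 1, the matrices (2) satisfy:*

1. *$\|\mathbf X\|$ and $\|\mathbf Y\|$ are $O_p(T)$;*
2. *$1/s_k(\mathbf X'\mathbf Y)=O_p(T^{-2})$;*
3. *$\beta'\mathbf X'\mathbf X$ and $\beta'\mathbf X'\mathbf Y$ are $O_p(T)$.*

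Substituting these orders in (3) gives the main result.

**Proposition 3.3.** *Let Assumption 1 hold with $r$ known, and apply Algorithm 1 to the matrices (2). Then*
$$
P_{\beta_\perp}\hat\beta_{\rm PLS}=\bigl(I_m-\beta(\beta'\beta)^{-1}\beta'\bigr)\hat\beta_{\rm PLS}=O_p(T^{-1}).
$$

**Remark 2.** The orthogonality relations and the identity (4) used to prove Lemma 3.1 are standard in PLS; see Höskuldsson (1988), who also compares the singular values of successive deflated matrices. Projecting a singular-vector equation and dividing by the singular value is the idea behind the theorems of Davis and Kahan (1970) and Wedin (1972). Our addition is the coefficient bound (6), which carries that idea through the deflations.

### 3.3. Scaling and selection of components

The consistency argument of Vásquez Martínez et al. (2025) concerns unscaled data and the last $r$ weights, as does Proposition 3.3. Their description of the procedure also scales the variables and selects the weights with a test. The next two results cover these variants. Neither is needed for Proposition 3.3.

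Let $D$ be the diagonal matrix with entries $d_j:=T^{-1}(\sum_{n=1}^Tx_{j,n}^2)^{1/2}$. For centred data these are the sample standard deviations, up to a common factor that does not affect the weights. Scaling thus replaces $\mathbf X,\mathbf Y$ by $\mathbf XD^{-1},\mathbf YD^{-1}$. In the new units the cointegration space is $\operatorname{Col}(D\beta)$, and a weight $w$ represents the relation $D^{-1}w$ among the original variables.

**Proposition 3.4.** *Under Assumption 1, both $D$ and $D^{-1}$ are $O_p(1)$. The estimator computed from the scaled sample satisfies*
$$
(I_m-P_{D\beta})\hat\beta_{\rm PLS}=O_p(T^{-1})\qquad\text{and}\qquad P_{\beta_\perp}D^{-1}\hat\beta_{\rm PLS}=O_p(T^{-1}).
$$

**Remark 3.** The estimator and its target must be expressed in the same units. Take $X_{1,n}=X_{1,n-1}+\epsilon_{1,n}$ and $X_{2,n}=2X_{1,n-1}+\epsilon_{2,n}$, so that $\beta=(2,-1)'$. Then $d_2/d_1\to2$ in probability, and by Proposition 3.4 the scaled weight tends to $(1,-1)'/\sqrt2$ up to sign. Without the factor $D^{-1}$, its distance from $\operatorname{Col}\beta$ tends to $1/\sqrt{10}$.

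The test used for selection is the KPSS test (Kwiatkowski et al., 1992). Given a score of length $N=T-1$, let $e_1,\dots,e_N$ be its deviations from its mean. The statistic with bandwidth $q$ is
$$
\kappa:=\frac{\sum_{n=1}^N(e_1+\dots+e_n)^2}{N^2\hat\omega^2},\qquad
\hat\omega^2:=\frac1N\sum_{|h|\le q}\Bigl(1-\frac{|h|}{q+1}\Bigr)\sum_{n=1}^{N-|h|}e_ne_{n+|h|}.
$$
A weight is discarded when the statistic of its score exceeds a fixed critical value.

**Proposition 3.5.** *Let Assumption 1 hold and let $q=o(T)$. With or without scaling, the probability that $w_1,\dots,w_k$ are all discarded tends to one. Hence the bounds of Propositions 3.3 and 3.4 also hold for the matrix of retained weights.*

## 4. Discussion

The rate $T^{-1}$ is the ratio of two classical orders. The sample moments have size $T^2$ along the common trends, and size at most $T$ when one factor is a cointegration relation. Lemma 3.1 shows that the first $k$ iterations of PLS preserve this separation. The later iterations only choose a basis of a subspace that is already determined. We therefore need neither limits for individual weights nor gaps between the leading singular values.

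Inequality (3) holds for arbitrary data, so the same rate follows in any model for which the conclusions of Lemma 3.2 hold. Like the result we reprove, our asymptotic statements concern a fixed dimension and integration of order one. We make no claim about growing $m$, about $\mathsf I(2)$ components, or about consistent estimation of $r$.

## References

Castelli, L., 2026. Estimation of projection operators with Gaussian noise. arXiv:2603.26850.

Chen, W.W., Hurvich, C.M., 2006. Semiparametric estimation of fractional cointegrating subspaces. *Annals of Statistics* 34, 2939–2979.

Davis, C., Kahan, W.M., 1970. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Engle, R.F., Granger, C.W.J., 1987. Co-integration and error correction: representation, estimation, and testing. *Econometrica* 55, 251–276.

Harris, D., 1997. Principal components analysis of cointegrated time series. *Econometric Theory* 13, 529–557.

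Höskuldsson, A., 1988. PLS regression methods. *Journal of Chemometrics* 2, 211–228.

Johansen, S., 1991. Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. *Econometrica* 59, 1551–1580.

Johansen, S., 1995. *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*. Oxford University Press.

Kwiatkowski, D., Phillips, P.C.B., Schmidt, P., Shin, Y., 1992. Testing the null hypothesis of stationarity against the alternative of a unit root. *Journal of Econometrics* 54, 159–178.

Lütkepohl, H., 2005. *New Introduction to Multiple Time Series Analysis*. Springer.

Muriel et al., 2012. Cited through Section 4.3 of Vásquez Martínez et al. (2025); original not consulted.

Phillips, P.C.B., Durlauf, S.N., 1986. Multiple time series regression with integrated processes. *Review of Economic Studies* 53, 473–495.

Vásquez Martínez, R., González Farías, G., Márquez Urbina, J.U., Corona, F., 2025. Over the stability space of a multivariate time series. arXiv:2506.22407.

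Wedin, P.-Å., 1972. Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

Zhang, R., Robinson, P., Yao, Q., 2019. Identifying cointegration by eigenanalysis. *Journal of the American Statistical Association* 114, 916–927.

## Appendix A. Proofs of Theoretical Results

**Proof of Lemma 3.1:** Let $\mathcal W_i:=\operatorname{span}\{w_j:j<i\}$, and let $H_i$ be the orthogonal projection onto $(\mathbf X\mathcal W_i)^\perp$. Then $\mathbf X^{(i)}=H_i\mathbf X$ and $\mathbf Y^{(i)}=H_i\mathbf Y$. This is clear for $i=1$. If it holds for $i$, then $t_i=H_i\mathbf Xw_i$ is the Gram–Schmidt residual of $\mathbf Xw_i$, so $Q_iH_i=H_{i+1}$ and it holds for $i+1$. The matrix in Step 1 is therefore $\mathbf X'H_i\mathbf Y$.

Decompose $\mathbf Yc_i$ orthogonally as $\mathbf Xa_i+u_i$, with $a_i\in\mathcal W_i$ and $u_i:=H_i\mathbf Yc_i$. Both $\mathbf Xa_i$ and $u_i$ have norm at most $\|\mathbf Y\|$, and Step 1 reads
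$$
\sigma_iw_i=\mathbf X'u_i=\mathbf X'\mathbf Yc_i-\mathbf X'\mathbf Xa_i. \tag{4}
$$
Since $u_i\perp\mathbf X\mathcal W_i$, this gives $w_i\perp\mathcal W_i$ whenever $\sigma_i>0$. Thus the weights are orthonormal.

Now let $i\le k$. The matrix $\mathbf X'(I-H_i)\mathbf Y$ has rank less than $k$, so it annihilates a unit vector $z$ in the span of the $k$ leading right singular vectors of $\mathbf X'\mathbf Y$. Hence
$$
\sigma_i\ge\|\mathbf X'H_i\mathbf Yz\|=\|\mathbf X'\mathbf Yz\|\ge s. \tag{5}
$$
In particular, the algorithm does not stop in its first $k$ iterations. By (4) and (5), the coordinates of $a_i$ in the orthonormal basis $\{w_j:j<i\}$ of $\mathcal W_i$ satisfy
$$
|w_j'a_i|=\frac{|u_j'\mathbf Xa_i|}{\sigma_j}\le\frac{\|\mathbf Y\|^2}{s},
\qquad\text{so}\qquad \|a_i\|\le\sqrt k\,\frac{\|\mathbf Y\|^2}{s}. \tag{6}
$$
Applying $P$ to (4), we obtain
$$
s\,\|Pw_i\|\le\|P\mathbf X'\mathbf Y\|+\sqrt k\,\|P\mathbf X'\mathbf X\|\,\frac{\|\mathbf Y\|^2}{s}.
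$$
As $W$ has $k$ columns, this proves the inequality in (3). The equality holds because $[W,\hat\beta_{\rm PLS}]$ is an orthogonal matrix, so that
$$
\|PW\|_F^2=r-\|P\hat\beta_{\rm PLS}\|_F^2=\|(I_m-P)\hat\beta_{\rm PLS}\|_F^2. \qquad\square
$$

**Proof of Lemma 3.2:** *Parts 1 and 2.* Put $B_T(\tau):=T^{-1/2}x_{\lceil T\tau\rceil}$ for $0<\tau\le1$. In (1) we have $\sup_n\mathbb E\|\eta_n\|^2<\infty$, so the contribution of $\eta$ to $B_T$ is $o_p(1)$ in $L^2[0,1]$. By Donsker's theorem, $B_T$ converges in distribution in $L^2[0,1]$ to a process $B$. This is a Brownian motion with covariance $F\Sigma F'$, minus its time average in the centred case.

The quantities $\|x_1\|$, $\|x_T\|$ and $\|\mathbf Y-\mathbf X\|_F$ have second moments $O(T)$. Therefore each of $T^{-2}\mathbf X'\mathbf X$, $T^{-2}\mathbf Y'\mathbf Y$ and $T^{-2}\mathbf X'\mathbf Y$ equals $\int_0^1B_TB_T'+o_p(1)$, and converges in distribution to $M:=\int_0^1BB'$. This proves part 1.

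The process $B$ is continuous and takes values in $\operatorname{Col}\beta_\perp$. Its increments over $k$ disjoint intervals are independent non-degenerate Gaussian vectors in that space, so they span it almost surely. Since $z'Mz=\int_0^1(z'B)^2$, it follows that
$$
\ker M=\operatorname{Col}\beta\quad\text{almost surely}. \tag{7}
$$
Thus $T^{-2}s_k(\mathbf X'\mathbf Y)$ converges in distribution to $s_k(M)$, which is almost surely positive. This proves part 2.

*Part 3.* By (1), $x_n=\sum_{j=1}^TG_{nj}\epsilon_j$ for deterministic matrices that satisfy
$$
\|G_{nj}\|\le K,\qquad \sum_{n=1}^T\|\beta'G_{nj}\|\le K,
$$
with $K$ independent of $n$, $j$ and $T$. For raw data this follows from $\beta'F=0$ and $\sum_j\|F_j\|<\infty$. Centring subtracts from $G_{nj}$ its average over $n$, which at most doubles $K$.

Consequently, for $h\in\{0,1\}$, each entry of $\sum_{n=1}^{T-1}\beta'x_nx_{n+h}'$ has the form $\sum_{j,l=1}^T\epsilon_j'A_{jl}\epsilon_l$, where the $A_{jl}$ are deterministic and $\|A_{jl}\|\le K^2$. The terms with $j=l$ have total expected absolute value at most $TK^2\operatorname{tr}\Sigma$. The rest is the sum over $j<l$ of the centred variables $\epsilon_j'(A_{jl}+A_{lj}')\epsilon_l$, each of variance at most $4K^4(\operatorname{tr}\Sigma)^2$. These variables are uncorrelated, because in two distinct pairs some index occurs only once. Their sum therefore has variance $O(T^2)$, and both contributions are $O_p(T)$. $\square$

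**Proof of Proposition 3.3:** By Lemma 3.2, $s_k(\mathbf X'\mathbf Y)>0$ with probability tending to one. Taking $P=\beta(\beta'\beta)^{-1}\beta'$ in (3) gives
$$
\|P_{\beta_\perp}\hat\beta_{\rm PLS}\|_F\le O_p(T)\,O_p(T^{-2})+O_p(T)\,O_p(T^2)\,O_p(T^{-4})=O_p(T^{-1}). \qquad\square
$$

**Proof of Proposition 3.4:** The matrix $D^2$ is the diagonal part of $\int_0^1B_TB_T'$, so it converges in distribution to the diagonal part of $M$. The diagonal entries of $M$ are almost surely positive, by (7) and item 4 of Assumption 1. Hence $D$ and $D^{-1}$ are $O_p(1)$.

Lemma 3.1 is deterministic, so it applies to $\mathbf XD^{-1}$, $\mathbf YD^{-1}$ and the random projection $P=P_{D\beta}$. We have
$$
PD^{-1}=D\beta(\beta'D^2\beta)^{-1}\beta'=O_p(1)\,\beta',\qquad
s_k(D^{-1}\mathbf X'\mathbf YD^{-1})\ge\frac{s_k(\mathbf X'\mathbf Y)}{\|D\|^2}.
$$
Every factor in (3) thus keeps its previous order, which proves the first bound. The second follows on multiplying the first by $P_{\beta_\perp}D^{-1}$, because $P_{\beta_\perp}D^{-1}P=0$. $\square$

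**Proof of Proposition 3.5:** Set $D=I_m$ if the sample is not scaled, and let $P=P_{D\beta}$. Fix $i\le k$. By the proof of Lemma 3.1, $t_i$ is a non-zero element of $\operatorname{Col}(\mathbf XD^{-1}W)$. The statistic $\kappa$ is unchanged when the score is rescaled, so we may replace $t_i$ by $\mathbf Xv$, where $Dv$ is a unit vector in $\operatorname{Col}W$.

Then $\|v\|=O_p(1)$. The two preceding proofs give $\|PDv\|\le\|PW\|_F=o_p(1)$, and so
$$
1-o_p(1)=\|(I_m-P)Dv\|=\|(I_m-P)DP_{\beta_\perp}v\|\le\|D\|\,\|P_{\beta_\perp}v\|.
$$
Thus $1/\|P_{\beta_\perp}v\|=O_p(1)$.

The numerator of $\kappa$ is $T^4v'L_Tv$, where
$$
L_T:=T^{-4}\sum_{n=1}^NR_nR_n',\qquad R_n:=\sum_{j=1}^nx_j-\frac nN\sum_{j=1}^Nx_j.
$$
Integration is continuous from $L^2[0,1]$ to $C[0,1]$, so $L_T$ converges in distribution to $L:=\int_0^1VV'$, where $V(\tau):=\int_0^\tau B-\tau\int_0^1B$. Now $z'V$ vanishes identically exactly when $z'B$ is constant. The argument for (7) therefore gives $\ker L=\operatorname{Col}\beta$ almost surely.

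It follows that $L_TP_\beta=o_p(1)$. Moreover, the minimum $\lambda_T$ of $z'L_Tz$ over unit vectors $z\in\operatorname{Col}\beta_\perp$ satisfies $1/\lambda_T=O_p(1)$. Hence
$$
v'L_Tv\ge\lambda_T\|P_{\beta_\perp}v\|^2-o_p(1),\qquad\text{so}\qquad \frac1{v'L_Tv}=O_p(1).
$$

By the Cauchy–Schwarz inequality, $\hat\omega^2\le(q+1)\|\mathbf Xv\|^2/N=O_p\bigl((q+1)T\bigr)$. Combining the two bounds gives $1/\kappa=O_p\bigl((q+1)/T\bigr)=o_p(1)$, so $w_i$ is discarded with probability tending to one. This holds for each $i\le k$. With probability tending to one, all retained weights are therefore columns of $\hat\beta_{\rm PLS}$, and they inherit its bounds. $\square$
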